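# The Privacy Exponent of Consensus-based Data Aggregation over Secretly Switching Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus with zero-sum noise computes an exact average, but it discloses every initial state to an eavesdropper who hears all messages and knows the weights. We ask how much privacy returns when the links are secretly redrawn in every round. We study the SCDA algorithm with uniform initial states, uniform noise decaying like $\rho^k$, and weights drawn i.i.d. from a finite set of rational doubly stochastic matrices. Let $\sigma(\epsilon)$ be the best probability of estimating a node's initial state within $\epsilon$. We prove that the supremum of the exponents $c$ with $\sigma(\epsilon)=O(\epsilon^c)$ equals $\min\{1,h/\log(1/\rho)\}$, where $h$ is the min-entropy rate of the node's weights given the attacker's view. We find the threshold in $\rho$ above which this exponent is positive. Finally, no protocol that converges at rate $\rho$, with public messages and an $N$-valued shared secret per round, has an exponent above $\min\{1,\log N/\log(1/\rho)\}$. SCDA with slightly perturbed weights approaches this limit on every connected graph whose Metropolis matrix contracts faster than $\rho$.

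## I. Introduction

Average consensus lets an ad hoc network aggregate data without a central node. To protect the data, each node can add decaying noise whose sum over time is zero, which leaves the limit unchanged [1]–[3]. The secure consensus-based data aggregation (SCDA) algorithm of He, Cai, Cheng, Pan and Shi [1] does this with bounded noise. Its measure of protection is $(\epsilon,\sigma)$-data-privacy: no attacker finds an initial state within $\epsilon$ with probability above $\sigma$.

Such algorithms fail against an attacker who hears a node and all its neighbors and knows the weights. That attacker subtracts the noise and recovers the state exactly [1], [2], [4], [5]. The system model of [1] suggests a remedy. Nodes communicate over hidden logical links, so an eavesdropper does not know which messages enter an update. The analysis in [1] does not quantify this protection. A fixed hidden graph gives little, since it can be guessed with a probability that does not depend on $\epsilon$. The natural question is what happens when the hidden links keep changing.

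The closest guarantees against such eavesdroppers use a different resource. Ruan, Gao and Wang [6] and Wang [7] keep real-valued weights secret, and Gupta, Katz and Chopra [8] exchange real-valued masks. One secret real number can hide a state at every resolution, whereas one secret graph carries only finitely many bits. Hanzely et al. [9] combine random links with zero-sum noise and prove convergence, but do not quantify privacy. Li et al. [10] study how decaying noise hinders least-squares inference of a fixed topology. To our knowledge, the disclosure probability under secretly switching links has not been determined.

Our starting point is that the links of round $k$ protect an initial state at scale $\rho^k$. The attacker's uncertainty therefore resembles a self-similar measure, and $\sigma$ can be a fractional power of $\epsilon$.

We obtain three results for the model of Section II. First, we express the exponent of $\sigma$ exactly through the rate at which the weights remain unguessable. Second, we find the threshold in $\rho$ for a positive exponent. In particular, under independent link switching, one neighbor outside the attacker's coalition suffices for every $\rho$, even though every message is overheard. Third, we determine the best exponent obtainable from a given number of secret bits per round, when $\rho$ exceeds the network's own contraction factor. In that range, one bit per round gives the largest possible exponent if $\rho>1/2$, and no protocol achieves this if $\rho<1/2$.

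Section II gives the model, Section III states the results, and Section IV discusses what remains open. The theorems are proved in the appendices.

## II. System Model and Problem Formulation

### A. System Model

There are $n\ge2$ nodes. The initial state $x(0)$ is uniform on $[-M,M]^n$ and has average $\bar x$. Fix $\rho\in(0,1)$. In round $k\ge0$ the nodes broadcast $x^+(k)$ and update by

$$x^+(k)=x(k)+\delta(k)-\delta(k-1),\qquad x(k+1)=W(k)x^+(k).\tag{1}$$

Here $\delta(-1)=0$ and $\delta(k)=\rho^k\xi(k)$, with $\xi(k)$ uniform on $[-1,1]^n$. This is SCDA with uniform noise, in units where the first noise has amplitude one.

Each $W(k)$ takes the value $w$ with probability $p(w)>0$, where $w$ ranges over a finite set $\mathcal W$ of doubly stochastic matrices with rational entries. The variables $x(0)$, $\xi(k)$ and $W(k)$, $k\ge0$, are mutually independent. The main example is the Metropolis matrix of a random graph, in which link $(i,l)$ has weight $1/(1+\max\{\deg i,\deg l\})$.

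We write $J=\mathbf 1\mathbf 1^T/n$ and $\chi=\log(1/\rho)$, and $e_i$ is the $i$-th unit vector. Constants may depend on the model, but not on time or on $\epsilon$.

### B. Problem Formulation

The attacker knows the model and observes

$$\mathcal I=\{x^+(k),\ s(W(k)):k\ge0\}.$$

The function $s$ describes whatever leaks about the links. For an outside eavesdropper it is constant. For an eavesdropper allied with a coalition of nodes, it lists the coalition's rows of $W(k)$.

Fix a target node $j$, and let $r(k)$ be the $j$-th row of $I-W(k)$. The vector $z(k)=x^+(k)-\delta(k)$ satisfies $z(0)=x(0)$ and $z(k+1)=z(k)-(I-W(k))x^+(k)$. Hence

$$x_j(0)=x_j^+(m)+\sum_{k<m}r(k)x^+(k)-\delta_j(m),\qquad |\delta_j(m)|\le\rho^m.\tag{2}$$

Thus the messages and the rows of a node determine its initial state and its noises. In particular, $\mathcal I$ already contains the private values of the coalition.

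**Definition 2.1.** The *disclosure probability* and the *privacy exponent* of node $j$ are

$$\sigma(\epsilon)=\sup_{\hat x}\Pr\{|\hat x(\mathcal I)-x_j(0)|\le\epsilon\},\qquad d=\liminf_{\epsilon\to0}\frac{\log\sigma(\epsilon)}{\log\epsilon}.$$

Equivalently, $d$ is the supremum of all $c$ for which the node has $(\epsilon,O(\epsilon^c))$-data-privacy. A blind guess shows that $d\le1$. If one secret matrix were used in all rounds, (2) would give $\sigma(0)\ge\max_wp(w)$, and so $d=0$.

**Definition 2.2.** Let $\gamma_m$ be the best probability of guessing $(r(0),\dots,r(m-1))$ from $\mathcal I$, with $\gamma_0=1$. The *secrecy rate* is

$$h=\liminf_{m\to\infty}-\frac1m\log\gamma_m.$$

The messages leak information about the links, so $h$ can be smaller than the prior min-entropy of a row. The problem is to relate $d$ to $h$, to decide when they are positive, and to find how large $d$ can be.

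## III. Privacy under Secretly Switching Links

We first give the formula for $d$, then the condition for $d>0$, and then explicit bounds and the optimal design.

### A. The Privacy Exponent

Equation (2) suggests a simple attack: guess the first $m$ rows, and then guess the remaining term $\delta_j(m)$. The next theorem shows that no estimator is substantially better.

**Theorem 3.1.** *Let $G_K=\max_{0\le m\le K}\rho^{K-m}\gamma_m$. There is a constant $C$ such that, for all $K\ge1$,*

$$\tfrac12G_K\le\sigma(\rho^K)\le e^{C\sqrt K}G_K.\tag{3}$$

*Consequently,*

$$d=\min\Big\{1,\frac{h}{\log(1/\rho)}\Big\}.\tag{4}$$

*If $h>\log(1/\rho)$, then $\sigma(\epsilon)\le\epsilon\,e^{O(\sqrt{\log(1/\epsilon)})}$ as $\epsilon\to0$.*

The proof is in Appendix A. It needs no assumption on connectivity or on neighborhoods.

**Remark 3.2.** Formula (4) has the form of the dimension formulas for self-similar measures, such as those in [11], [12]. Those results do not apply here. Given $\mathcal I$, the digits $r(k)$ in (2) are dependent, and their law depends discontinuously on the coefficients $x^+(k)$. We separate the digits from the coefficients by a dilation. We then use a weighted, multiscale version of the counting argument behind the classical $2^{O(\sqrt{\log n})}$ load bound for linear hashing, whose history is given in [13].

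### B. The Threshold for Privacy

Call $w,w'\in\mathcal W$ *confusable* if $s(w)=s(w')$ and their $j$-th rows differ. By the multiplicative ergodic theorem [14], which allows singular matrices, almost surely $\lim_k\|uW(0)\cdots W(k-1)\|^{1/k}$ exists for every row vector $u$. We may therefore define

$$\rho_c=\min_{w,w'\text{ confusable}}\ \operatorname{ess\,inf}\ \lim_{k\to\infty}\big\|(w-w')W(0)\cdots W(k-1)\big\|^{1/k}.$$

If there is no confusable pair, we set $\rho_c=1$.

**Theorem 3.3.** *If $\rho<\rho_c$, then $d=0$. If $\rho>\rho_c$, then $d>0$.*

The proof is in Appendix B. Below the threshold, the noise decays faster than the disagreement between nodes, and the attacker can read almost all the rows from the messages. Above it, a positive fraction of the rounds stays ambiguous.

**Corollary 3.4.** *In each round, let every link of a fixed graph be active independently with a fixed probability in $(0,1)$, and use the Metropolis weights of the active graph. Let $s$ list the rows of a coalition that does not contain $j$. If $j$ has a neighbor outside the coalition, then $d>0$ for every $\rho\in(0,1)$. Otherwise $x_j(0)$ is recovered exactly.*

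*Proof.* Let $l$ be such a neighbor. The empty graph gives $w=I$, and the single link $(j,l)$ gives the projection $w'=I-\frac12(e_j-e_l)(e_j-e_l)^T$. These are confusable and $(w-w')w'=0$, so $\rho_c=0$. If there is no such neighbor, the symmetry of $W(k)$ shows that the coalition's rows determine row $j$, and (2) applies. ∎

### C. Explicit Bounds and Optimal Design

We next bound how much the messages leak about the links. Put

$$H=-\log\sum_{a}\ \max_{w:\,s(w)=a}p(w),\qquad \omega_i=\max_{s(w)=s(w')}\|e_i^T(w-w')\|_2.$$

**Theorem 3.5.** *Suppose that $\|w-J\|_2\le\lambda<\rho$ for all $w\in\mathcal W$, and that each $w$ is determined by $s(w)$ and its $j$-th row. Then $\|x(k)-\bar x\mathbf 1\|_2\le C\rho^k$ for every realization, and*

$$H-\sum_{i=1}^n\log\Big(1+\frac{(1+\rho)\sqrt n\,\omega_i}{(1-\rho)(\rho-\lambda)}\Big)\le h\le H.\tag{5}$$

The proof is in Appendix C.

**Remark 3.6.** Take the complete graph on $n\ge3$ nodes and an outside eavesdropper, and let one link $(j,l)$ be switched by a secret fair coin. The two Metropolis matrices are $J$ and $J+\frac1n(e_j-e_l)(e_j-e_l)^T$. Here $\lambda=2/n$, $\omega_j=\omega_l=\sqrt2/n$, and the other $\omega_i$ vanish. For fixed $\rho$, (4) and (5) give

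$$d=\min\Big\{1,\frac{\log2}{\log(1/\rho)}\Big\}-O(n^{-1/2}).$$

At $\rho=1/3$ the exponent tends to $\log2/\log3$, the dimension of the Cantor set.

To compare SCDA with other algorithms, we define a *protocol with $N$-valued secrets* as follows.

- Node $j$ holds $X$, which consists of $x_j(0)$ and arbitrary private randomness.
- The other nodes jointly hold $X'$, which consists of their data and all remaining randomness. It is independent of $X$.
- In round $k$, node $j$ secretly receives a symbol $\kappa(k)$, a function of $X'$ with at most $N$ values.
- Each message of $j$ is a function of $X$, the symbols received so far, and earlier messages. Every other message is a function of $X'$ and earlier messages.

The attacker hears all messages, and $\sigma$ and $d$ are defined as before. The protocol *converges at rate $\rho$* if, for some $C$ and every $m$, after $m$ rounds some node other than $j$ holds an estimate that is within $C\rho^m$ of $\bar x$ with probability at least $1/2$.

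The matching design perturbs the Metropolis matrix $\bar W$ of a connected graph. Choose a set $F$ of links. In each round, the two ends of each link $(i,l)\in F$ share an independent uniform symbol $\kappa_{il}(k)\in\{0,\dots,N-1\}$, and (1) is run with

$$W(k)=\bar W+\frac tN\sum_{(i,l)\in F}\kappa_{il}(k)(e_i-e_l)(e_i-e_l)^T.\tag{6}$$

**Theorem 3.7.**

*(a) Every protocol with $N$-valued secrets that converges at rate $\rho$ has $d\le\min\{1,\log N/\chi\}$.*

*(b) Let $\lambda_0=\|\bar W-J\|_2<\rho$, and let $t$ be rational with $0<t\le(\rho-\lambda_0)/(4n)$. Suppose that $(j,l)\in F$, and give the attacker the symbols of all other links. Then SCDA with weights (6) converges at rate $\rho$ for every realization, and*

$$d\ge\min\Big\{1,\ \frac1\chi\Big(\log N-\frac{8\sqrt{2n}\,t}{(1-\rho)(\rho-\lambda_0)}\Big)\Big\}.$$

The proof is in Appendix D. With $F=\{(j,l)\}$, the design is a protocol with $N$-valued secrets. Hence, for $\rho>\lambda_0$, the supremum of achievable exponents is exactly

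$$\min\Big\{1,\frac{\log N}{\log(1/\rho)}\Big\}.$$

If $N\rho>1$, the value $d=1$ is attained for all small rational $t$. Taking $F$ to be all links gives the bound in (b) simultaneously to every node outside the coalition that has a neighbor outside it.

**Remark 3.8.** The exponent describes small $\epsilon$. Under (6), the secret part of (2) has size $O(t)$. Decreasing $t$ therefore improves the bound on $d$, but also lowers the resolution at which protection begins.

## IV. Conclusions and Further Discussions

Secretly switching links can protect SCDA against an eavesdropper who hears every message. In our model, the privacy exponent is the secrecy rate of the links divided by the decay rate of the noise, capped at one. For $\rho$ above the network's contraction factor, perturbed Metropolis weights come arbitrarily close to the best exponent of any protocol with the same secrets.

Several questions remain. We have located the threshold for $h>0$ and bounded $h$, but we have no closed form for it in general. The case $\rho=\rho_c$ is not covered. When $h>\log(1/\rho)$, we do not know whether the subpolynomial factor in Theorem 3.1 can be removed to give $\sigma(\epsilon)=O(\epsilon)$. Gaussian noise and links that are correlated in time are also untreated.

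## Appendix A: The Proof of Theorem 3.1

### 1) Coordinates

Put $\eta(k)=\rho^{-k}x^+(k)$ and $\zeta(k)=\rho^{-k}z(k)$. Then

$$\eta(k)=\zeta(k)+\xi(k),\qquad \rho\,\zeta(k+1)=\zeta(k)-(I-W(k))\eta(k).\tag{7}$$

For a horizon $K$, let $v=(\eta(0),\dots,\eta(K-1),\zeta(K))$. For $g=(g_0,\dots,g_{K-1})\in\mathcal W^K$, define

$$\zeta_g(k)=\rho^{K-k}\zeta(K)+\sum_{t=k}^{K-1}\rho^{t-k}(I-g_t)\eta(t),\tag{8}$$

$$T_gv=\big(\zeta_g(0),\ \eta(0)-\zeta_g(0),\ \dots,\ \eta(K-1)-\zeta_g(K-1)\big).$$

If $g$ is the true matrix sequence, then $T_gv=(x(0),\xi(0),\dots,\xi(K-1))$. This vector is uniform on the box $\mathcal B=[-M,M]^n\times[-1,1]^{nK}$.

Each step of (7) consists of two shears and a scaling, so $|\det T_g|=\rho^{nK}$ for every $g$. With $p(g)=\prod_kp(g_k)$, the joint density of $(g,v)$ is

$$f(g,v)=p(g)\,\frac{\rho^{nK}}{\operatorname{vol}\mathcal B}\,\mathbf 1\{T_gv\in\mathcal B\}.\tag{9}$$

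Let $\|\cdot\|_{\mathcal B}$ be the norm with unit ball $\mathcal B$. By (8), $\|T_gv\|_{\mathcal B}\le B\|v\|_\infty$, where $B=4/((1-\rho)\min\{1,M\})$. Put

$$\tau_K=\frac1{B(K+1)},\qquad \nu_K=1+\frac1{K+1}.$$

The triangle inequality gives

$$\|v-v'\|_\infty\le\tau_K\quad\Longrightarrow\quad f(g,v')\le f(g,v/\nu_K)\ \text{ for all }g.\tag{10}$$

Dilation by $\nu_K$ multiplies volumes by $\nu_K^{n(K+1)}\le e^n$.

Let $\mathbf s$ denote the first $K$ values of $s(W(k))$. For a sequence $u$ of $m\le K$ rows, let $F(\mathbf s,u,v)$ be the sum of $f(g,v)$ over all $g$ that produce $\mathbf s$ and have $(r(0),\dots,r(m-1))=u$. The best probability of guessing these $m$ rows from $(\mathbf s,v)$ is

$$\Gamma_{m,K}=\sum_{\mathbf s}\int\max_uF(\mathbf s,u,v)\,dv.$$

Both $\mathcal I$ and the pair $(\mathbf s,v)$ of any later horizon are functions of the present pair and of $(W(k),\xi(k))_{k\ge K}$. These last variables are independent of the past. So, for estimating anything determined by $x(0)$ and the first $K$ rounds, the present pair is at least as informative as either.

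**Lemma A.1.** *For $m\le K$, we have $\gamma_m\le\Gamma_{m,K}\le(2eB(m+1))^n\gamma_m$.*

*Proof.* The preceding paragraph gives $\gamma_m\le\Gamma_{m,K}\le\Gamma_{m,m}$. At horizon $m$, the attacker knows

$$\hat v=(\eta(0),\dots,\eta(m))=v+(0,\dots,0,\xi(m)).$$

The noise $\xi(m)$ is independent of $(g,v)$, and $\|\xi(m)\|_\infty\le\tau_m/2$ with probability $(\tau_m/2)^n$. In that case, (10) applied to $\nu_mv$ and $\nu_m\hat v$ gives $f(g,v)\ge f(g,\nu_m\hat v)$.

The density of $(g,\hat v)$ is therefore at least $(\tau_m/2)^nf(g,\nu_m\hat v)$. Summing, maximizing and integrating as in the definition of $\Gamma_{m,m}$ yields $\gamma_m\ge(\tau_m/2)^ne^{-n}\Gamma_{m,m}$. ∎

### 2) A concentration bound

**Lemma A.2.** *Let $A\subset D^{-1}\mathbb Z$ be finite, where $D$ is a positive integer, and let $\mu$ be a finite measure on $A^\ell$. Let $\mu_i$ be the largest mass of a set of words sharing their first $i$ entries. Let $Y_1,\dots,Y_\ell$ be independent, with $Y_i$ uniform on an interval of length $b_i$. Put*

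$$\Lambda=\sup_{y}\mu\{u:|\langle u,Y\rangle-y|\le\epsilon\},$$

*$c_i=4D\epsilon/b_i$ for $i\le\ell$, and $c_{\ell+1}=1$. For every integer $q\ge2$,*

$$\mathbb E\Lambda\le|A|^q\mu_0^{1/q}\Big(\sum_{i=1}^{\ell+1}c_i\mu_{i-1}\Big)^{1-1/q}.$$

*Proof.* We have

$$\mathbb E\Lambda^q\le\sum_{u^1,\dots,u^q}\ \prod_{a}\mu(u^a)\ \Pr\{|\langle u^a-u^1,Y\rangle|\le2\epsilon\text{ for all }a\}.\tag{11}$$

For a given tuple, let $U_a=\operatorname{span}\{u^2-u^1,\dots,u^a-u^1\}$, with $U_1=\{0\}$. A *pivot* of a subspace is the position of the first nonzero entry of one of its nonzero vectors. The number of pivots equals the dimension. If $U_a\ne U_{a-1}$, let $i_a$ be the unique new pivot. Otherwise let $i_a=\ell+1$.

We first bound the probability in (11). Take the vectors $u^a-u^1$ with $i_a\le\ell$, and restrict them to the pivot positions of $U_q$. They form a square matrix, say of size $k$. It is invertible, because every nonzero vector of $U_q$ is nonzero at some pivot. Its determinant therefore has absolute value at least $D^{-k}$. Conditioning on the other coordinates of $Y$ and changing variables, we find that the probability is at most $\prod_{a=2}^qc_{i_a}$.

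We next count the tuples. The first $i_a-1$ entries of $u^a$ agree with those of some point of $u^1+U_{a-1}$. For fixed $i$, the prefixes of length $i-1$ of such points form an affine space of dimension less than $q$. This space is parametrized by fewer than $q$ of its coordinates, so it has at most $|A|^q$ points with all entries in $A$ (Odlyzko's observation [15]). Thus, given $u^1,\dots,u^{a-1}$,

$$\mu\{u^a:i_a=i\}\le|A|^q\mu_{i-1}.$$

Summing (11) successively over $u^q,\dots,u^1$ gives

$$\mathbb E\Lambda^q\le\mu_0\Big(|A|^q\sum_ic_i\mu_{i-1}\Big)^{q-1}.$$

Jensen's inequality completes the proof. ∎

### 3) Proof of the theorem

For the lower bound, guess the first $m$ rows optimally. If the guess is correct, (2) confines $x_j(0)$ to a known interval of radius $\rho^m$. Cover it by at most $2\rho^{m-K}$ intervals of radius $\rho^K$, and output the center of a random one. This succeeds with probability at least $\frac12\rho^{K-m}\gamma_m$.

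For the upper bound, give the attacker $(\mathbf s,v)$ at horizon $K$. Write the $K$ rows as a word $u\in A^{nK}$, where $A$ is the set of their possible entries and has common denominator $D$. By (8),

$$x_j(0)=\rho^K\zeta_j(K)+\langle u,Y\rangle,\qquad Y=(\rho^k\eta(k))_{k<K}.$$

The first term is known to the attacker, so

$$\sigma(\rho^K)\le\sum_{\mathbf s}\int\sup_y\sum_uF(\mathbf s,u,v)\,\mathbf 1\{|\langle u,Y\rangle-y|\le\rho^K\}\,dv.\tag{12}$$

Partition the space of $v$ into cubes $Q$ of side $\tau_K$, and define

$$\mu^{\mathbf s,Q}(u)=\sup_{v\in Q}F(\mathbf s,u,v).$$

By (10), $\mu^{\mathbf s,Q}(u)\le F(\mathbf s,u,v/\nu_K)$ for every $v\in Q$. Consequently,

$$\sum_{\mathbf s,Q}\operatorname{vol}(Q)\,\mu^{\mathbf s,Q}_{nm}\le e^n\,\Gamma_{m,K},\qquad0\le m\le K.\tag{13}$$

On each cube, replace $F$ in (12) by $\mu^{\mathbf s,Q}$, which does not depend on $v$. For $v$ uniform on $Q$, the entries of $Y$ are independent, and those of round $k$ are uniform on intervals of length $\tau_K\rho^k$. Lemma A.2, Hölder's inequality and (13) give

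$$\sigma(\rho^K)\le e^n|A|^q\Big(\frac{4Dn}{\tau_K}\sum_{m=0}^K\rho^{K-m}\Gamma_{m,K}\Big)^{1-1/q}.$$

By Lemma A.1 and $G_K\ge\rho^K$, this is at most

$$C'|A|^q(K+1)^{n+2}\rho^{-K/q}G_K,$$

where $C'$ does not depend on $q$ or $K$. Choosing $q=1+\lceil\sqrt K\rceil$ proves (3).

The terms $m=0$ and $m=K$ show that $\limsup_KK^{-1}\log G_K\ge-\min\{\chi,h\}$. The reverse inequality holds because $\gamma_m=O(e^{-h'm})$ for every $h'<h$. Since $\sigma$ is monotone, (4) follows. If $h>\chi$, then $G_K=O(\rho^K)$, which gives the last assertion. ∎

## Appendix B: The Proof of Theorem 3.3

By Theorem 3.1, it suffices to decide whether $h>0$.

### 1) The case $\rho<\rho_c$

Call $w$ a *candidate* in round $k$ if $s(w)=s(W(k))$ and

$$\|x^+(k+1)-wx^+(k)\|_\infty\le2\rho^k.$$

By (1), $W(k)$ is a candidate. Call the round *ambiguous* if two candidates have different $j$-th rows. In that case $\|\Delta x^+(k)\|_\infty\le4\rho^k$, where $\Delta$ is the difference of a confusable pair.

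Given the matrices and the noises, $\Delta x^+(k)$ is an affine function of $x(0)$ with linear part $\Delta W(k-1)\cdots W(0)$. Let $m_k$ be the largest absolute entry of this matrix. Conditioning on all but the corresponding coordinate of $x(0)$ gives

$$\Pr\{\|\Delta x^+(k)\|_\infty\le4\rho^k\}\le\mathbb E\min\Big\{1,\frac{4\rho^k}{Mm_k}\Big\}.$$

Reversing the order of the random factors preserves their law. Since $\rho<\rho_c$, it follows that $m_k/\rho^k\to\infty$ in probability, and the right side tends to zero.

The number $A_m$ of ambiguous rounds before $m$ therefore has mean $o(m)$. Choosing a uniformly random candidate in each round gives

$$\gamma_m\ge\mathbb E\,|\mathcal W|^{-A_m}\ge|\mathcal W|^{-\mathbb EA_m}=e^{-o(m)}.$$

Hence $h=0$.

### 2) The case $\rho>\rho_c$

Consider the random subspace of row vectors

$$\mathcal E=\{u:\limsup_k\|uW(0)\cdots W(k-1)\|^{1/k}<\rho\}.$$

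There is a confusable pair $w,w'$ such that, with positive probability, all rows of $\Delta=w-w'$ lie in $\mathcal E$.

*Step 1: a deterministic contracting subspace.* This step adapts the idea of the invariant subspaces of Furstenberg and Kifer [16] to possibly singular matrices. Let $U=\{u:\Pr(u\in\mathcal E)=1\}$. This subspace is invariant under right multiplication by $\mathcal W$, because

$$\Pr(u\in\mathcal E)=\sum_{\tilde w\in\mathcal W}p(\tilde w)\Pr(u\tilde w\in\mathcal E).$$

The spans of the sets $\{u:\Pr(u\in\mathcal E)>1-\varepsilon\}$ decrease as $\varepsilon\downarrow0$. They therefore equal a fixed space $U_*$ for all $\varepsilon\le\varepsilon_0$, for some $\varepsilon_0>0$. Choosing a basis from the set gives $\Pr(U_*\subseteq\mathcal E)\ge1-n\varepsilon$ for every such $\varepsilon$, so $U_*\subseteq U$. Thus $\Pr(u\in\mathcal E)>1-\varepsilon_0$ implies $u\in U$.

Consider the event that the rows of $\Delta$ lie in $\mathcal E$. By Lévy's zero–one law, its conditional probability given $W(0),\dots,W(k-1)$ tends to one on that event. Hence there is a product $\Pi_0$ of some number $l_0$ of matrices from $\mathcal W$ such that every row of $\Delta\Pi_0$ lies in $\mathcal E$ with probability above $1-\varepsilon_0$. These rows belong to $U$.

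With suprema over $u\in U$, $\|u\|_2\le1$, define

$$\|\Pi\|_U=\sup_u\|u\Pi\|_2,\qquad |y|_U=\sup_u|uy|.$$

On products of matrices from $\mathcal W$, the first quantity is submultiplicative and at most one, and $|\Pi y|_U\le\|\Pi\|_U|y|_U$.

The reverse Fatou lemma gives an integer $l_1\ge2$ with $\mathbb E\|W(0)\cdots W(l_1-1)\|_U^{1/l_1}<\rho$. Put $\beta=1/l_1$. Splitting a product into independent blocks, we obtain $C$ and $\vartheta<1$ such that

$$\mathbb E\|\rho^{-k}W(0)\cdots W(k-1)\|_U^\beta\le C\vartheta^k\quad\text{for all }k.\tag{14}$$

*Step 2: rounds that can be exchanged.* Define the slacks $a_*=M-\|x(0)\|_\infty$ and $a(k)=1-\|\xi(k)\|_\infty$. Set

$$b(0)=1/a_*,\qquad b(k+1)=\sqrt\rho\,\max\{b(k),1/a(k)\}.$$

Call round $k$ *free* if $W(k)\in\{w,w'\}$ and

$$\|\Delta\eta(k)\|_\infty\,b(k+1)\le\sqrt\rho-\rho.$$

Let $N_m$ be the number of free rounds before $m$.

Fix $v$ at horizon $m$, and exchange $w$ and $w'$ in a free round $k<m$. By (8), the component $\xi(t)$ of $T_gv$ is unchanged for $t>k$. For $t\le k$, it changes in sup norm by at most

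$$\rho^{k-t}\|\Delta\eta(k)\|_\infty\le(1-\sqrt\rho)\rho^{(k-t)/2}a(t).$$

Likewise, $x(0)$ changes by at most $(1-\sqrt\rho)\rho^{k/2}a_*$. Summed over $k$, these bounds do not exceed the slacks. Hence exchanging any subset of the free rounds keeps $T_gv$ in $\mathcal B$.

Now give the attacker $v$ and every $W(k)$ with $k<m$, except that $w$ and $w'$ are not distinguished. This attacker is at least as strong as the original one, and guessing the rows now amounts to guessing $g$. Let $P$ be the resulting posterior on $g$. By (9), the true sequence has posterior probability at most $\pi^{N_m}$, where

$$\pi=\frac{\max\{p(w),p(w')\}}{p(w)+p(w')}<1.$$

It follows that

$$\gamma_m^2\le\big(\mathbb E\max_gP(g)\big)^2\le\mathbb E\sum_gP(g)^2=\mathbb EP(g_{\rm true})\le\mathbb E\pi^{N_m}.\tag{15}$$

*Step 3: free rounds are frequent.* Let $\mathcal F_k$ be generated by $x(0)$ and by the matrices and noises of the rounds before $k$. Put

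$$\Phi(k)=|\zeta(k)|_U^\beta+b(k)^\beta.$$

By (7) and the definition of $b$,

$$\zeta(k+1)=\rho^{-1}\big(W(k)\zeta(k)-(I-W(k))\xi(k)\big),$$

$$b(k+1)^\beta\le\rho^{\beta/2}\big(b(k)^\beta+a(k)^{-\beta}\big).$$

The slacks have bounded densities and $\beta<1$, so $\mathbb Ea(k)^{-\beta}$ and $\mathbb E\Phi(0)$ are finite. Iterate both recursions, using (14) and the subadditivity of $y\mapsto y^\beta$. This gives $C_1\ge1$ and $\vartheta_1<1$ such that, for all $k$ and $l$,

$$\mathbb E[\Phi(k+l)\mid\mathcal F_k]\le C_1\vartheta_1^l\Phi(k)+C_1.\tag{16}$$

We claim that, for every sufficiently large $l$, there is $p_0>0$ such that

$$\Pr\{\text{round }k+l-1\text{ is free}\mid\mathcal F_k\}\ge p_0\quad\text{on }\{\Phi(k)\le4C_1\}.\tag{17}$$

By (14), we can choose products $\Pi$ of length $l-1-l_0$ with $\rho^{-l}\|\Pi\|_U\to0$ as $l\to\infty$. Prescribe the next $l$ matrices so that $W(k+l-2)\cdots W(k)=\Pi_0\Pi$ and $W(k+l-1)=w$. Also require the next $l$ noises $\xi$ to have sup norm at most $\tau\le1/2$. This event is independent of $\mathcal F_k$ and has a positive probability that does not depend on $k$.

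On this event, if $\Phi(k)\le4C_1$, then $b(k+l)\le(4C_1)^{1/\beta}$ and

$$\|\Delta\eta(k+l-1)\|_\infty\le2\rho^{-(l-1)}\|\Pi\|_U(4C_1)^{1/\beta}+C(l)\,\tau.$$

Here we used that the rows of $\Delta\Pi_0$ lie in $U$ and have norm at most $2$. Taking $l$ large and then $\tau$ small proves (17).

Fix such an $l$ with $C_1\vartheta_1^l\le1/4$. We combine (16) and (17) through a weight $1+c\Phi$, as in [17]. Let $c=p_0(1-\pi)/(4C_1)$ and

$$Z=\mathbb E\big[\pi^{N_{k+l}-N_k}(1+c\Phi(k+l))\mid\mathcal F_k\big].$$

If $\Phi(k)\le4C_1$, then

$$Z\le1-p_0(1-\pi)+2cC_1=1-\tfrac12p_0(1-\pi).$$

If $\Phi(k)>4C_1$, then

$$Z\le1+\tfrac12c\Phi(k)\le\frac{1+2cC_1}{1+4cC_1}\,(1+c\Phi(k)).$$

In both cases $Z\le\psi\,(1+c\Phi(k))$ for a fixed $\psi<1$. Iteration gives

$$\mathbb E\pi^{N_m}\le\psi^{\lfloor m/l\rfloor}\big(1+c\,\mathbb E\Phi(0)\big).$$

By (15), $h>0$. ∎

## Appendix C: The Proof of Theorem 3.5

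Equation (1) gives

$$\eta(k+1)=\rho^{-1}\big(W(k)\eta(k)-\xi(k)\big)+\xi(k+1).$$

By induction, every realization satisfies

$$\|(I-J)\eta(k)\|_2\le R_k:=\frac{(1+\rho)\sqrt n}{\rho-\lambda}+(M+1)\sqrt n\Big(\frac\lambda\rho\Big)^k.\tag{18}$$

The sum of the entries of $z(k)$ is constant in $k$, so

$$x(k+1)-\bar x\mathbf 1=(W(k)-J)(I-J)x^+(k)+J\delta(k).$$

Together with (18), this proves the convergence claim.

Guessing in each round the most likely matrix given $s(W(k))$ shows that $\gamma_m\ge e^{-Hm}$. Hence $h\le H$.

For the lower bound on $h$, fix a horizon $m$, a sequence $\mathbf s$, and one $\bar g$ that produces $\mathbf s$. Suppose that $g$ also produces $\mathbf s$ and that $T_gv\in\mathcal B$. Then $v$ arises from a realization, so it satisfies (18). The rows of $g_t-\bar g_t$ annihilate $\mathbf 1$, and $R_k$ is nonincreasing. Therefore (8) gives

$$\big|e_i^T(\zeta_g(k)-\zeta_{\bar g}(k))\big|\le\frac{\omega_iR_k}{1-\rho}.$$

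Thus $T_{\bar g}v$ lies in a box $\mathcal B'$ that does not depend on $g$, with

$$\frac{\operatorname{vol}\mathcal B'}{\operatorname{vol}\mathcal B}=\prod_{i=1}^n\Big[\Big(1+\frac{\omega_iR_0}{M(1-\rho)}\Big)\prod_{k<m}\Big(1+\frac{\omega_iR_k}{1-\rho}\Big)\Big].$$

By hypothesis, $\mathbf s$ and the rows determine $g$. Lemma A.1 and (9) now give

$$\gamma_m\le\sum_{\mathbf s}\int\max_{g\text{ producing }\mathbf s}f(g,v)\,dv\le e^{-Hm}\,\frac{\operatorname{vol}\mathcal B'}{\operatorname{vol}\mathcal B}.$$

Since $R_k\to(1+\rho)\sqrt n/(\rho-\lambda)$, taking logarithms proves (5). ∎

## Appendix D: The Proof of Theorem 3.7

*(a)* Let $Z_m$ consist of the symbols and messages of the first $m$ rounds. Revealing a function of one side and of what is already revealed preserves the conditional independence of the two sides. This is the standard property of public discussion used in secret-key agreement [18]. By induction over the symbols and messages, $X$ and $X'$ are independent given $Z_m$.

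Multiply the estimate of $\bar x$ by $n$ and subtract $\sum_{i\ne j}x_i(0)$. The result is a function $\phi(X',Z_m)$ that is within $nC\rho^m$ of $x_j(0)$ with probability at least $1/2$.

The attacker guesses the $m$ symbols uniformly at random, obtaining a guess $\hat Z$ of $Z_m$. It samples $X''$ from the conditional law of $X'$ given $Z_m=\hat Z$, and outputs $\phi(X'',\hat Z)$. The guess is correct with probability $N^{-m}$, independently of the execution. Given a correct guess, $(X,Z_m,X'')$ has the same law as $(X,Z_m,X')$. Hence

$$\sigma(nC\rho^m)\ge\tfrac12N^{-m}.$$

This gives $d\le\log N/\chi$, and a blind guess gives $d\le1$.

*(b)* Every link has Metropolis weight at least $1/n\ge t$, so the matrices (6) are rational and doubly stochastic. The perturbation has norm at most $2nt$, so we may take $\lambda=(\rho+\lambda_0)/2$ in Theorem 3.5.

Let $s$ list the symbols of all links other than $(j,l)$. Then $s(w)$ and row $j$ determine $w$, and $H=\log N$. Moreover, $\omega_j=\omega_l\le\sqrt2\,t$, and the other $\omega_i$ vanish. Theorem 3.5 gives the convergence rate and, using $\log(1+y)\le y$,

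$$h\ge\log N-\frac{8\sqrt{2n}\,t}{(1-\rho)(\rho-\lambda_0)}.$$

The claim follows from (4). ∎
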